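\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\def\bR{\mathbb R}\def\bN{\mathbb N}\def\bA{\mathbb A}\def\bB{\mathbb B}
\def\bK{{\bf K}}\def\bx{{\bf x}}\def\bz{{\bf z}}\def\ve{{\bf e}}
\def\cB{{\cal B}}\def\cC{{\cal C}}\def\cH{{\cal H}}\def\cS{{\cal S}}

\begin{document}
\title{\bf Multi-task Learning with Missing Labels: Sharp Lebesgue Constants and Representer Theorems for the $\ell^1$ Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known $\ell^1$ representer theorems for a multi-task kernel $K\bA$ assume that every task is labeled at every sampling point, in which case the coupling matrix $\bA$ cancels from the Lebesgue constant. We ask what happens when each task has its own sampling points. If $K$ has Lebesgue constant one, we bound the multi-task Lebesgue constant, for any number and pattern of labels, by the largest excursion $\Gamma(\bA)$ of the Gauss--Seidel iteration for $\bA$ with bounded right-hand sides. For continuous kernels on spaces without isolated points, this bound is exact and characterizes the kernels with Lebesgue constant one. It yields an optimal relaxed representer theorem with one coefficient per label. For $d$ tasks with common correlation $\rho\ge0$, the constant is $1+2(d-1)\rho$. Boundedness can fail when the scalar Lebesgue constant is merely at most $1+\varepsilon$. It does hold for Sobolev kernels on tori of any dimension when each task is sampled quasi-uniformly, however different the densities are.
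\end{abstract}

\section{Introduction}

Reproducing kernel Banach spaces with the $\ell^1$ norm were introduced for sparse learning in \cite{SZH} and extended to multi-task learning by Lin, Song and Zhang \cite{LSZ}. Their representer theorems are governed by Lebesgue constants of kernel interpolation. The exact theorem holds when these constants equal one, as they do for the Brownian motion, Brownian bridge and univariate exponential kernels. A relaxed theorem holds when they are bounded, as they are for Sobolev kernels at quasi-uniform points \cite{HNW}.

The multi-task kernels in the examples of \cite{LSZ} have the form $K\bA$, where $K$ is a scalar kernel and the positive definite matrix $\bA$ couples the tasks. It is shown there that $K\bA$ and $K$ have the same Lebesgue constants; see also \cite{CZZ}. This relies on all tasks being labeled at the same points, which is a situation where interpolation transfers nothing between tasks \cite{BCW}. When labels are missing, $\bA$ no longer cancels. An oscillation in the labels of one task passes to a second task, is corrected at the points of that task, and is passed on again. Do the Lebesgue constants stay bounded as the number of labels grows, and what is the best bound?

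We answer both questions for every positive definite kernel with Lebesgue constant one. Run the Gauss--Seidel iteration for $\bA c=y$ from $c=0$, visiting the equations in any order and letting $y\in[-1,1]^d$ change at every step. Let $\Gamma(\bA)$ be the supremum of $\|\bA c\|_\infty$ over all iterates. We shall prove that $\Gamma(\bA)$ bounds the Lebesgue constant for every pattern of labels. For a continuous kernel on a space without isolated points it is the least bound, so the worst case depends neither on the kernel nor on the input space. The constant is below $3$ for any two tasks of equal variance. It is linear in the number of tasks when they are equally correlated, and it can be exponential for well-conditioned $\bA$.

The result does not follow from bounded scalar Lebesgue constants alone. We construct kernels whose scalar constants are at most $1+\varepsilon$ and whose multi-task constants are unbounded. For Sobolev kernels on a torus, a different argument gives a bound that is independent of the sampling densities of the tasks.

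Sampling each task at its own points is called heterotopic in geostatistics \cite{W}. Its effect on multivariate kriging is studied in \cite{CFW}, but we know of no earlier uniform bound on its Lebesgue constants. The finiteness of $\Gamma(\bA)$ goes back to the theorem of Aharoni, Duchet and Wajnryb \cite{ADW} that successive projections onto finitely many hyperplanes stay bounded. Explicit estimates were given by Meshulam \cite{M}, and recent extensions appear in \cite{BT,RC}. We include a direct proof because it gives an estimate of the right order in terms of $\det\bA$. Invariant convex sets for such iterations occur in \cite{BGP,H}. Lowering an energy by projecting values onto a convex set is a standard device in the theory of Dirichlet forms \cite{O}, and the exchange of projections in Lemma \ref{trunc} is known from that theory \cite{MVV}. Our contribution is to identify the Lebesgue constant with $\Gamma(\bA)$ and to establish the two results beyond Lebesgue constant one.

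Section 2 introduces designs with missing labels and the constant $\Gamma(\bA)$. Section 3 proves the main theorems. Coupling matrices are examined in Section 4, and kernels with larger Lebesgue constants in Section 5.

\section{Missing Labels and the Gauss--Seidel Constant}

Let $\bN_d:=\{1,\dots,d\}$. Throughout, $K$ is a symmetric, strictly positive definite kernel on a set $X$. We assume that it is admissible in the sense of \cite{LSZ}: it is bounded, and no nontrivial $\ell^1$ combination of the functions $K(x,\cdot)$ vanishes identically. Let $\bA=[a_{ij}]$ be a symmetric positive definite $d\times d$ matrix and let $\bK:=K\bA$. The space $\cB_\bK$ consists of the functions
$$
f=\sum_{t\in X}\bK(t,\cdot)c_t\quad\mbox{with}\quad \|f\|_{\cB_\bK}:=\sum_{t\in X}\|c_t\|_1<\infty .
$$
We write $\cH_\bK$ for the reproducing kernel Hilbert space of $\bK$, and $\|f\|_\infty:=\sup_t\|f(t)\|_\infty$.

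\begin{definition}[Design]
A design is a nonempty finite set $\Omega\subseteq X\times\bN_d$. The sampling points of task $i$ are $\bx_i:=\{x:(x,i)\in\Omega\}$. We put
$$
f(\Omega):=\big(f_i(x):(x,i)\in\Omega\big),\qquad \cS^\Omega:={\rm span}\{K(x,\cdot)\bA\ve_i:(x,i)\in\Omega\}.
$$
The Lebesgue constant of $\Omega$ is
$$
\Lambda_\Omega:=\sup_{t\in X}\big\|\bK[\Omega]^{-1}\bK_\Omega(t)\big\|_1,
$$
where $\bK[\Omega]:=[K(x,x')a_{ii'}:(x,i),(x',i')\in\Omega]$, $\bK_\Omega(t):=[K(x,t)a_{ij}:(x,i)\in\Omega,\,j\in\bN_d]$, and the matrix norm is induced by the $\ell^1$ norm.
\end{definition}

The matrix $\bK[\Omega]$ is positive definite, being a principal submatrix of a Kronecker product of positive definite matrices. Each $f$ therefore has a unique interpolant $P_\Omega f\in\cS^\Omega$ with the labels $f(\Omega)$. In $\cH_\bK$, the space $\cS^\Omega$ is the orthogonal complement of $\{g:g(\Omega)=0\}$, so $P_\Omega f$ is the unique interpolant of least Hilbert norm. For $f\in\cS^\Omega$ we have $f(t)=\bK_\Omega(t)^\top\bK[\Omega]^{-1}f(\Omega)$, and hence
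\begin{equation}\label{dual}
\Lambda_\Omega=\sup\{\|f\|_\infty: f\in\cS^\Omega,\ \|f(\Omega)\|_\infty\le1\}.
\end{equation}

Let $\Lambda(K,\bA):=\sup_\Omega\Lambda_\Omega$, and let $\Lambda(K)$ be the same quantity for a single task. The {\it Lebesgue constant condition} of \cite{LSZ} is $\Lambda(K)=1$. For a complete design $\Omega=\bx\times\bN_d$,
$$
\bK[\Omega]^{-1}\bK_\Omega(t)=\big(K[\bx]^{-1}K_\bx(t)\big)\otimes I_d .
$$
Thus $\Lambda(K,\bA)\ge\Lambda(K)\ge1$.

\begin{definition}[Gauss--Seidel Constant]
A Gauss--Seidel sequence for $\bA$ is a finite sequence $r^0=0,r^1,\dots,r^N$ in $\bR^d$ such that, for each $k\ge1$ and some $i_k\in\bN_d$,
$$
r^k-r^{k-1}\in\bR\,\bA\ve_{i_k}\quad\mbox{and}\quad |r^k_{i_k}|\le1 .
$$
Let $\cC$ be the closed convex hull of all terms of all such sequences, and let $\Gamma(\bA):=\sup_{r\in\cC}\|r\|_\infty$.
\end{definition}

With $r=\bA c$, a step changes one coefficient $c_i$ so as to solve $(\bA c)_i=y$ for some $|y|\le1$. To describe it geometrically, equip $\bR^d$ with the inner product $\langle r,r'\rangle:=r^\top\bA^{-1}r'$ and its norm $|\cdot|$. The vectors $v_i:=\bA\ve_i$ satisfy
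$$
\langle v_i,r\rangle=r_i,\qquad \langle v_i,v_j\rangle=a_{ij}.
$$
A step is then the orthogonal projection $\pi_{i,y}(r):=r+(y-r_i)v_i/a_{ii}$ onto the hyperplane $\{r_i=y\}$. These maps are affine and send terms of Gauss--Seidel sequences to such terms. Therefore
\begin{equation}\label{inv}
\cC=-\cC,\qquad \pi_{i,y}(\cC)\subseteq\cC\quad\mbox{for } i\in\bN_d,\ |y|\le1.
\end{equation}

\begin{proposition}\label{det}
The constant $\Gamma(\bA)$ is finite. If $\bA$ has unit diagonal and determinant $D$, then
$$
\Gamma(\bA)\le1+2\sqrt{e\,d\,(D^{-1}-1)} .
$$
\end{proposition}
\begin{proof}
Rescaling the tasks to unit variance changes $\Gamma$ by a factor of at most $\max_{i,j}\sqrt{a_{ii}/a_{jj}}$, so it suffices to prove the estimate. For $I\subseteq\bN_d$, let $D_I$ be the corresponding principal minor and let $\Pi_I$ be the orthogonal projection onto ${\rm span}\{v_i:i\in I\}$. For $i\notin I$, put $c:=|\Pi_Iv_i|$ and $s:=|v_i-\Pi_Iv_i|$. Then $c^2+s^2=1$ and $D_{I\cup\{i\}}=s^2D_I$. In particular, $D\le D_I\le1$.

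Set $\phi(\emptyset):=0$. If $\#I=k\ge1$, consider unit vectors $w_1,\dots,w_k$ in Euclidean $\bR^k$ whose Gram matrix $G$ has determinant $D_I$, and the point $z$ with $w_j^\top z=1$ for all $j$. Let $\phi(I)$ be the largest possible value of $\|z\|_2^2={\bf 1}^\top G^{-1}{\bf 1}$. Since $G$ has trace $k$, the product of its $k-1$ largest eigenvalues is less than $e$, by the inequality of arithmetic and geometric means. Consequently
$$
\phi(I)\le ek/D_I\le R^2,\qquad R:=\sqrt{ed/D}.
$$
Adjoin the unit vector $(-cz/\|z\|_2,\,s)\in\bR^{k+1}$ to an extremal configuration. The Gram determinant becomes $s^2D_I$, and $z$ becomes $(z,(1+c\|z\|_2)/s)$. Hence
\begin{equation}\label{phi}
\phi(I\cup\{i\})\ge\phi(I)+s^{-2}\big(1+c\sqrt{\phi(I)}\big)^2.
\end{equation}
This also holds for $I=\emptyset$.

We claim that
$$
\Psi(r):=\max_{I\subseteq\bN_d}\big\{|r-\Pi_Ir|^2+\phi(I)\big\}
$$
does not increase along a Gauss--Seidel sequence. Let $r'-r\in\bR v_i$ with $|r'_i|\le1$, and let $I$ attain the maximum for $r'$. Comparison with the empty set gives $|\Pi_Ir'|^2\le\phi(I)$. If $i\notin I$, then
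$$
|r'-\Pi_Ir'|^2-|r'-\Pi_{I\cup\{i\}}r'|^2=s^{-2}\big(r'_i-\langle\Pi_Ir',\Pi_Iv_i\rangle\big)^2\le s^{-2}\big(1+c\sqrt{\phi(I)}\big)^2 .
$$
By (\ref{phi}), $I\cup\{i\}$ attains the maximum too. We may thus assume $i\in I$, and then $\Psi(r')=|r-\Pi_Ir|^2+\phi(I)\le\Psi(r)$. It follows that $|r^k|^2\le\Psi(r^k)\le\Psi(0)\le R^2$ for every term.

Finally, fix $j$ and write $v_j=p+q$ with $p:=\Pi_{\bN_d\setminus\{j\}}v_j$. Then $|p|^2=1-D/D_{\bN_d\setminus\{j\}}\le1-D$. The number $\langle q,r^k\rangle=r^k_j-\langle p,r^k\rangle$ changes only at steps with $i_k=j$, after which its modulus is at most $1+|p|R$. Therefore $|r^k_j|\le1+2|p|R$ for all $k$.
\end{proof}

The next lemma provides a multi-task substitute for clipping a function to $[-1,1]$.

\begin{lemma}\label{trunc}
Let $Tr$ be the point of $\cC$ nearest to $r$ in the norm $|\cdot|$. Then $T$ is odd and nonexpansive, and
$$
|(Tr)_i-y|\le|r_i-y|\quad\mbox{for all } r\in\bR^d,\ i\in\bN_d,\ |y|\le1 .
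$$
\end{lemma}
\begin{proof}
The first two properties hold for any symmetric closed convex set. Let $H:=\{r:r_i=y\}$. If $r\in H$, then $\pi_{i,y}(Tr)$ lies in $\cC$ by (\ref{inv}) and is at least as close to $r$ as $Tr$ is. By uniqueness, $Tr=\pi_{i,y}(Tr)\in H$. A nonexpansive map that sends $H$ into itself cannot increase the distance to $H$, and that distance is $|r_i-y|/\sqrt{a_{ii}}$.
\end{proof}

\section{Representer Theorems with Missing Labels}

We first determine the Lebesgue constants of interpolation and then pass to regularization.

\subsection{Minimal Norm Interpolation}

Under the Lebesgue constant condition, applying $T$ to the values of a function costs nothing in norm.

\begin{lemma}\label{energy}
Suppose $\Lambda(K)=1$. For every $f\in\cH_\bK$ and every finite $\bx\subseteq X$, there is $g\in\cH_\bK$ with $g=T\circ f$ on $\bx$ and $\|g\|_{\cH_\bK}\le\|f\|_{\cH_\bK}$.
\end{lemma}
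\begin{proof}
Write $K[\bx]^{-1}=[q_{xz}]$. For $x\in\bx$ and $\bx':=\bx\setminus\{x\}$, the identity $K[\bx]K[\bx]^{-1}=I$ gives
$$
(q_{zx}:z\in\bx')=-q_{xx}K[\bx']^{-1}K_{\bx'}(x).
$$
Since $\Lambda(K)=1$, the number $\delta_x:=q_{xx}-\sum_{z\ne x}|q_{xz}|$ is nonnegative. The least squared norm of a function in $\cH_\bK$ with prescribed values $u(x)\in\bR^d$, $x\in\bx$, is
$$
E(u):=\sum_{x,z\in\bx}q_{xz}\langle u(x),u(z)\rangle
=\frac12\sum_{x\ne z}|q_{xz}|\,\big|u(x)+{\rm sgn}(q_{xz})u(z)\big|^2+\sum_x\delta_x|u(x)|^2 .
$$
As $T$ is odd and nonexpansive, $E(T\circ f)\le E(f)\le\|f\|_{\cH_\bK}^2$.
\end{proof}

\begin{theorem}\label{upper}
Suppose $\Lambda(K)=1$. For every design $\Omega$, each $f\in\cS^\Omega$ with $\|f(\Omega)\|_\infty\le1$ takes all its values in $\cC$. In particular, $\Lambda(K,\bA)\le\Gamma(\bA)$.
\end{theorem}
\begin{proof}
Fix $t\in X$ and apply Lemma \ref{energy} with $\bx:=\{t\}\cup\bx_1\cup\dots\cup\bx_d$. By Lemma \ref{trunc}, the resulting function satisfies $g(\Omega)=f(\Omega)$. Since $f$ is the unique interpolant of least norm, $g=f$. Thus $f(t)=T(f(t))\in\cC$, and (\ref{dual}) gives the bound.
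\end{proof}

For the converse, we shall realize an arbitrary Gauss--Seidel sequence by a design. Each step corresponds to a cluster of labels for one task, and this cluster screens the earlier ones from the rest of $X$.

\begin{theorem}\label{lower}
If $X$ is a metric space without isolated points and $K$ is continuous, then
$$
\Lambda(K,\bA)\ge\Lambda(K)\,\Gamma(\bA).
$$
\end{theorem}
\begin{proof}
Since $\Lambda(K,\bA)\ge\Lambda(K)$, we may assume $\Lambda(K)<\infty$. Fix distinct points $\bx=(x_1,\dots,x_m)$, signs $\sigma_1,\dots,\sigma_m$, a point $t$, a Gauss--Seidel sequence $r^0,\dots,r^N$, and $\varepsilon>0$.

For an $m$-tuple $\bz$ of distinct points and a finite set $S$ disjoint from it, let $u_{\bz,S}$ be the scalar kernel interpolant with nodes $\bz\cup S$ that equals $\sigma_j$ at $z_j$ and vanishes on $S$. For fixed $S$, the value $u_{\bz,S}(x)$ is jointly continuous in $(\bz,x)$.

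We construct nested sets $U^N\supseteq\dots\supseteq U^0$, each a product $U^k=U^k_1\times\dots\times U^k_m$ of disjoint nonempty open sets. We also construct finite sets $S_k\subseteq\bigcup_jU^k_j\setminus\bigcup_jU^{k-1}_j$ for $k\in\bN_N$. With $S_{N+1}:=\emptyset$, they will have the following properties:
\begin{itemize}
\item[(a)] $|u_{\bz,\emptyset}(t)-u_{\bx,\emptyset}(t)|<\varepsilon$ for $\bz\in U^N$;
\item[(b)] $|u_{\bz,S_k}-\sigma_j|<\varepsilon$ on $U^{k-1}_j$, for $\bz\in U^{k-1}$, $j\in\bN_m$ and $k\in\bN_{N+1}$;
\item[(c)] $|u_{\bz,S_k}|<\varepsilon$ on $F_k:=\{t\}\cup S_{k+1}\cup\dots\cup S_N$, for $\bz\in U^{k-1}$ and $k\in\bN_N$.
\end{itemize}
By continuity, a small neighborhood $U^N$ of $\bx$ satisfies (a), and (b) for $k=N+1$. Suppose that $U^k$ and $F_k$ have been chosen. Nonempty open sets are infinite, so we can take $M>\Lambda(K)\#F_k/\varepsilon$ tuples $\bz^1,\dots,\bz^M\in U^k$ whose entries are all distinct. Let $S$ be the set of these entries. The functions $u_{\bz^\nu,S\setminus\bz^\nu}$ are signed sums of disjoint families of Lagrange functions of $S$. Hence
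$$
\sum_{\nu=1}^M\sum_{x\in F_k}|u_{\bz^\nu,S\setminus\bz^\nu}(x)|\le\Lambda(K)\,\#F_k .
$$
For some $\nu$ the inner sum is less than $\varepsilon$. Put $S_k:=S\setminus\bz^\nu$. A sufficiently small neighborhood $U^{k-1}\subseteq U^k$ of $\bz^\nu$ then has factors that avoid $S_k$, and it satisfies (b) and (c).

Now fix $\bz\in U^0$ and let $g_k:=u_{\bz,\emptyset}-u_{\bz,S_k}$ for $k\in\bN_N$. This function vanishes on $\bz$, and $|g_k(t)-u_{\bx,\emptyset}(t)|<2\varepsilon$. On $S_l\cap U^l_j$, properties (b) and (c) and the vanishing of $u_{\bz,S_l}$ give
$$
|g_k-\sigma_j|<2\varepsilon\ \mbox{ if }k\le l,\qquad |g_k|<2\varepsilon\ \mbox{ if }k>l .
$$
Define
$$
\Omega:=(\bz\times\bN_d)\cup\bigcup_{k=1}^N\big(S_k\times\{i_k\}\big),\qquad f:=\sum_{k=1}^Ng_k\,(r^k-r^{k-1})\in\cS^\Omega,
$$
and let $V:=\sum_k\|r^k-r^{k-1}\|_\infty$. On $S_l\cap U^l_j$, each component of $f$ is within $2V\varepsilon$ of that of $\sigma_jr^l$. Since $|r^l_{i_l}|\le1$, we obtain
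$$
\|f(\Omega)\|_\infty\le1+2V\varepsilon,\qquad \|f(t)\|_\infty\ge|u_{\bx,\emptyset}(t)|\,\|r^N\|_\infty-2V\varepsilon .
$$
Letting $\varepsilon\to0$ in (\ref{dual}) yields $\Lambda(K,\bA)\ge|u_{\bx,\emptyset}(t)|\,\|r^N\|_\infty$. It remains to take the supremum over $\bx$, the signs, $t$ and the sequence.
\end{proof}

Together the two theorems give the following characterization.

\begin{corollary}\label{exact}
Let $K$ be continuous on a metric space without isolated points. Then $\Lambda(K,\bA)=\Gamma(\bA)$ if and only if $K$ satisfies the Lebesgue constant condition.
\end{corollary}

In particular, equality holds for $\min\{x,x'\}$ and $\min\{x,x'\}-xx'$ on $(0,1)$ and for $e^{-|x-x'|}$ on $\bR$, since these kernels satisfy the condition \cite{LSZ,SZH}.

\subsection{Regularization Networks}

A loss is a continuous function $L:\bR^\Omega\times\bR^\Omega\to[0,\infty)$ that vanishes on the diagonal. We consider the relaxed representer theorem of \cite{LSZ} with one coefficient for each observed label:
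\begin{equation}\label{relaxed}
\inf_{f\in\cS^\Omega}\big\{L(f(\Omega),y)+\lambda\|f\|_{\cB_\bK}\big\}\le\inf_{f\in\cB_\bK}\big\{L(f(\Omega),y)+\lambda\beta\|f\|_{\cB_\bK}\big\}.
\end{equation}
As for complete designs, it is controlled by the Lebesgue constant.

\begin{lemma}\label{equiv}
Inequality (\ref{relaxed}) holds for all losses, all $y\in\bR^\Omega$ and all $\lambda>0$ if and only if $\beta\ge\Lambda_\Omega$.
\end{lemma}
\begin{proof}
If $f=\sum_t\bK(t,\cdot)c_t$, then $P_\Omega f$ has the coefficient vector $\sum_t\bK[\Omega]^{-1}\bK_\Omega(t)c_t$. Thus $\|P_\Omega f\|_{\cB_\bK}\le\Lambda_\Omega\|f\|_{\cB_\bK}$, while the loss is unchanged. This proves sufficiency.

For necessity, take $\lambda=1$, $y=\bK_\Omega(t)\ve_j$ and $L(y',y)=\|\bK[\Omega]^{-1}(y'-y)\|_1$. By the triangle inequality, the left side of (\ref{relaxed}) is at least $\|\bK[\Omega]^{-1}\bK_\Omega(t)\ve_j\|_1$. The choice $f=\bK(t,\cdot)\ve_j$ shows that the right side is at most $\beta$.
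\end{proof}

\begin{theorem}
If $\Lambda(K)=1$, then (\ref{relaxed}) holds with $\beta=\Gamma(\bA)$ for all designs, labels, losses and $\lambda>0$. For no continuous kernel on a metric space without isolated points does this hold with a smaller $\beta$.
\end{theorem}
\begin{proof}
Combine Lemma \ref{equiv} with Theorems \ref{upper} and \ref{lower}.
\end{proof}

The same constant controls the Hilbert space network, uniformly in the regularization parameter.

\begin{proposition}
Suppose $\Lambda(K)=1$. Let $\lambda>0$, and let $\ell:[0,\infty)\to[0,\infty)$ be convex and nondecreasing. The minimizer $f\in\cH_\bK$ of
$$
\sum_{(x,i)\in\Omega}\ell\big(|f_i(x)-y_{x,i}|\big)+\lambda\|f\|_{\cH_\bK}^2
$$
satisfies $\|f\|_\infty\le\Gamma(\bA)$ whenever $\|y\|_\infty\le1$.
\end{proposition}
\begin{proof}
The minimizer is unique by strict convexity. Given $t$, choose $g$ as in the proof of Theorem \ref{upper}. By Lemmas \ref{trunc} and \ref{energy}, no term of the objective is larger for $g$ than for $f$. Hence $g=f$ and $f(t)\in\cC$.
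\end{proof}

\section{Examples of Coupling Matrices}

We shall compute or estimate $\Gamma(\bA)$ for common choices of $\bA$. Lower bounds come from the Cholesky factorization.

\begin{lemma}\label{chol}
Let $[l_{kj}]$ be the lower triangular Cholesky factor of $\bA$, and define
$$
B_k:=1+\sum_{j<k}\frac{|l_{kj}|}{l_{jj}}B_j,\qquad k\in\bN_d .
$$
Then $\Gamma(\bA)\ge2B_k-1$ for every $k$.
\end{lemma}
\begin{proof}
There is an orthonormal basis $n_1,\dots,n_d$ with $v_k=\sum_{j\le k}l_{kj}n_j$. Coordinates in this proof refer to that basis. We show by induction on $k$ that a point of $\cC$ stays in $\cC$ when its first $k$ coordinates are replaced by any numbers $\tau_j$ with $|\tau_j|\le B_j/l_{jj}$. The case $k=0$ is trivial.

Assume the claim for $k-1$ and let $|\tau_k|\le B_k/l_{kk}$. By the definition of $B_k$, there are numbers $|\tau_j'|\le B_j/l_{jj}$, $j<k$, for which $y:=\sum_{j<k}l_{kj}\tau'_j+l_{kk}\tau_k$ lies in $[-1,1]$. Set the first $k-1$ coordinates to $\tau'_j$ and apply $\pi_{k,y}$. The point stays in $\cC$, its coordinates after the $k$-th are unchanged, and its $k$-th coordinate $\xi$ becomes $\xi+(l_{kk}^2/a_{kk})(\tau_k-\xi)$. Under repetition this converges to $\tau_k$. The induction hypothesis and the closedness of $\cC$ give the claim for $k$.

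Taking $\tau_j={\rm sgn}(l_{kj})B_j/l_{jj}$ for $j\le k$ produces $r\in\cC$ with $\langle v_k,r\rangle=2B_k-1$.
\end{proof}

Clearly $\Gamma(\bA)=1$ for diagonal $\bA$, and the lemma gives $\Gamma(\bA)>1$ otherwise. In the setting of Corollary \ref{exact}, any coupling of the tasks therefore forces $\beta>1$ in (\ref{relaxed}). For the coupling of \cite{EP}, where each task is the sum of a shared and an individual component, the constant can be found exactly.

\begin{theorem}\label{equi}
If $a_{ii}=1$ and $a_{ij}=\rho\in[0,1)$ for $i\ne j$, then $\Gamma(\bA)=1+2(d-1)\rho$.
\end{theorem}
\begin{proof}
For $j<k$, the projection of $v_k$ onto the span of $v_1,\dots,v_j$ is $\frac{\rho}{1+(j-1)\rho}(v_1+\dots+v_j)$. Thus $l_{kj}/l_{jj}=\rho/(1+(j-1)\rho)$ and $B_k=1+(k-1)\rho$. Lemma \ref{chol} gives the lower bound.

For the upper bound, write a term of a Gauss--Seidel sequence as $r=\bA c$ and put $c(J):=\sum_{j\in J}c_j$. We claim that
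$$
|c(J)|\le\psi(\#J)\ \mbox{ for all }J\subseteq\bN_d,\qquad \psi(k):=k+\frac{\rho}{1-\rho}\,k(d-k).
$$
This holds for $c=0$. A step $\pi_{i,y}$ changes only $c_i$. After it, for $J\ni i$,
$$
c(J)=y+(1-\rho)\,c(J\setminus\{i\})-\rho\,c(\bN_d\setminus J).
$$
The claim persists because $1+(1-\rho)\psi(k-1)+\rho\psi(d-k)=\psi(k)$. Therefore
$$
|r_j|=|(1-\rho)c_j+\rho\,c(\bN_d)|\le(1-\rho)\psi(1)+\rho\psi(d)=1+2(d-1)\rho .\qedhere
$$
\end{proof}

Changing the sign of a task does not change $\Gamma$, so two tasks of unit variance and correlation $\rho$ have $\Gamma(\bA)=1+2|\rho|$. For example, the bivariate kernel $e^{-\|x-x'\|_1}$ on $\bR\times\{0,\frac12\}$ is a two-task kernel with $\rho=e^{-1/2}$. The three-point example in \cite{LSZ} lies on these two lines and gives the value $e^{-1}+2e^{-1/2}$. The supremum over all configurations on them is $1+2e^{-1/2}$.

The synthetic experiment of \cite{LSZ} uses a matrix from the next family. Its condition number is at most $(1+\rho)^2/(1-\rho)^2$ for every $d$, yet $\Gamma(\bA)$ may grow exponentially.

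\begin{proposition}
Let $a_{ij}=\rho^{|i-j|}$ with $0<\rho<1$. Then $\Gamma(\bA)\ge\sum_{k=0}^{d-1}(2\rho)^k$. If $\rho<1/3$, then $\Gamma(\bA)\le(1+\rho)/(1-3\rho)$. If $\rho=1/\sqrt2$, then $\Gamma(\bA)=2^{d/2+O(\log d)}$.
\end{proposition}
\begin{proof}
For $j<k$, the vector $v_k-\rho^{k-j}v_j$ is orthogonal to $v_1,\dots,v_j$, so $l_{kj}/l_{jj}=\rho^{k-j}$. Hence $2B_k-1=1+2\rho(2B_{k-1}-1)$, which gives the lower bound.

The off-diagonal row sums are at most $\delta:=2\rho/(1-\rho)$. If $\delta<1$, induction along a sequence gives $\|c\|_\infty\le1/(1-\delta)$, and so $\|\bA c\|_\infty\le(1+\delta)/(1-\delta)$.

For $\rho=1/\sqrt2$ we have $\det\bA=(1-\rho^2)^{d-1}=2^{1-d}$. Proposition \ref{det} then matches the lower bound up to a factor $O(\sqrt d)$.
\end{proof}

We do not know whether these constants are bounded in $d$ for $1/3\le\rho<1/2$. Our last example shows that Proposition \ref{det} has the right order in both parameters.

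\begin{proposition}
For all $d\ge3$ and $0<D<1$, some $\bA$ with unit diagonal and determinant $D$ satisfies $\Gamma(\bA)\ge1+\sqrt{(d-1)(D^{-1}-1)}$.
\end{proposition}
\begin{proof}
Let $\theta:=\max\{D,\frac12\}$. Choose unit vectors $v_1,\dots,v_{d-1}$ with equal nonpositive inner products and Gram determinant $D/\theta$. The eigenvalue belonging to ${\bf 1}$ is at most $D/\theta$, because the others are at least $1$. The vector $z$ in their span with $\langle v_i,z\rangle=1$ for $i<d$ thus has $|z|^2\ge(d-1)\theta/D$. Adjoin a unit vector $v_d$ whose projection onto that span is $\sqrt{1-\theta}\,z/|z|$, and let $\bA$ be the Gram matrix. Then $\det\bA=D$. We identify $v_i$ with $\bA\ve_i$.

Take $K(x,x')=\min\{x,x'\}$. Label all tasks at $\frac14$ by $y=(-1,\dots,-1,1)^\top$, and the first $d-1$ tasks at $\frac12$ by $1$. The interpolant is
$$
f=4K(\tfrac14,\cdot)\,y+8\big(K(\tfrac12,\cdot)-K(\tfrac14,\cdot)\big)z .
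$$
By Theorem \ref{upper}, $\Gamma(\bA)\ge f_d(\frac12)=1+2\sqrt{1-\theta}\,|z|$. The result follows from $4\theta(1-\theta)\ge1-D$.
\end{proof}

\section{Beyond the Lebesgue Constant Condition}

For complete designs, a bound on $\Lambda(K)$ gives a relaxed representer theorem with the same constant. With missing labels, it may give none.

\begin{theorem}
For every $\varepsilon>0$, there are an admissible positive definite kernel $K$ on a countable set and a matrix $\bA$ such that $\Lambda(K)\le1+\varepsilon$ and $\Lambda(K,\bA)=\infty$.
\end{theorem}
\begin{proof}
Fix $a\in(0,1)$ with $(1+a)/(1-a)<1+\varepsilon$. Put $b_{11}=b_{22}=1$, $b_{12}=-a$ and $b_{21}=a$. Given a word $(s_1,\dots,s_m)\in\{1,2\}^m$, define a symmetric kernel on $\bN_m$ by
$$
K_\eta(k,l):=\eta^{m-l}b_{s_ks_l},\qquad l\le k .
$$
After normalization to unit diagonal, its off-diagonal entries are $O(\sqrt\eta)$. It is therefore positive definite for small $\eta>0$. As $\eta\to0$, the function $\eta^{l-m}K_\eta(\cdot,l)$ tends to $k\mapsto b_{s_ks_l}1_{\{k\ge l\}}$. For every design, the limiting interpolation matrix is block triangular with invertible diagonal blocks. There are finitely many designs, so $\Lambda(K_\eta)$ and $\Lambda(K_\eta,\bA)$ converge to the constants that (\ref{dual}) assigns to the limiting spaces.

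A function in a limiting space has the form
$$
f(k)=b_{s_k1}\,p_1(k)+b_{s_k2}\,p_2(k),\qquad p_\tau(k):=\sum_{l\le k,\ s_l=\tau}c_l,
$$
where $c_l\in{\rm span}\{v_i:(l,i)\in\Omega\}$. If $f\ne0$, the maximum $P:=\max_{\tau,k}\|p_\tau(k)\|_\infty$ is attained with $s_k=\tau$ and $c_k\ne0$. Consequently
\begin{equation}\label{P}
(1-a)P\le\max_{k:\,c_k\ne0}\|f(k)\|_\infty\le\|f\|_\infty\le(1+a)P .
\end{equation}
For a single task, the limiting Lebesgue constants are thus at most $(1+a)/(1-a)$.

We next choose $\bA$. Take $d\ge3$ with $\cos^d(\pi/d)>(1-a)/(1+a)$, and consider the Euclidean unit vectors $w_i=(-\sin\frac{i\pi}d,\cos\frac{i\pi}d,0,\dots,0)\in\bR^d$. Projecting successively onto $w_1^\perp,\dots,w_d^\perp$ sends $\ve_1$ to $-\cos^d(\pi/d)\ve_1$. This eigenvalue is simple, as the others are $0$ and $1$. Perturb the $w_i$ slightly to make them linearly independent, and let $\bA$ be their Gram matrix. Then there is $u\ne0$ with
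$$
\pi_{d,0}\cdots\pi_{1,0}\,u=-\theta u,\qquad \frac{1-a}{1+a}<\theta\le1 .
$$

Let the word consist of $d$ ones followed by $d$ twos, repeated $N+1$ times. Label task $i$ at the $i$-th position of each run. Since the $v_i$ form a basis, the coefficients in the first two runs can produce any prescribed values $(p_1,p_2)=(\xi_1u,\xi_2u)$. Choose all later coefficients so that the later labels are zero. A run of ones then applies $\pi_{d,0}\cdots\pi_{1,0}$ to $p_1-ap_2$ and fixes $p_2$. A run of twos applies it to $ap_1+p_2$ and fixes $p_1$. Each later pair of runs therefore acts by
$$
\xi_1'=-\theta\xi_1+a(1+\theta)\xi_2,\qquad \xi_2'=-\theta\xi_2-a(1+\theta)\xi_1' .
$$
This linear map has determinant $\theta^2$ and trace $-2\theta-a^2(1+\theta)^2$. Its characteristic polynomial at $-1$ equals $(1-\theta)^2-a^2(1+\theta)^2<0$, so it has an eigenvalue $\zeta<-1$. Start from a corresponding eigenvector. The labels are then bounded independently of $N$, while $P$ is at least a fixed positive multiple of $|\zeta|^N$. By (\ref{P}), the limiting multi-task Lebesgue constants tend to infinity with $N$.

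For each $N$, choose $\eta<1$ so small that $\Lambda(K_\eta)\le1+\varepsilon$ and $\Lambda(K_\eta,\bA)$ is at least half its limit. Let $K$ be the direct sum of these kernels on the disjoint union of their domains. It is bounded by $1$, and independence and interpolation decouple over the finite blocks. Hence $K$ has the required properties.
\end{proof}

We turn to Sobolev kernels, the multivariate examples proposed in \cite{LSZ} for the relaxed theorem. Let $X=\bR^n/\mathbb Z^n$ with the distance induced by the maximum norm, and let $s>n/2$ be an integer. Let $K$ be the reproducing kernel of $H^s(X)$ for an inner product
$$
\sum_{|\alpha|\le s}\omega_\alpha\int_XD^\alpha f\,D^\alpha g,\qquad \omega_\alpha>0 .
$$
This includes the periodic Mat\'ern kernels of integer Sobolev order. The kernel is admissible because all its Fourier coefficients are positive. The inner product of $\cH_\bK$ is given by the same formula with $\langle D^\alpha f,D^\alpha g\rangle$ in the integrand.

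Assume that every $\bx_i$ is nonempty, and let $h_i:=\max_t{\rm dist}(t,\bx_i)$. For $\varrho\ge1$, the set $\bx_i$ is {\it $\varrho$-quasi-uniform} if its points are at least $h_i/\varrho$ apart. We regard functions on $X$ as periodic functions on $\bR^n$. With $Q(t,h):=t+[-h,h]^n$, put
$$
[f]_h^2:=h^{2s-n}\sup_t\sum_{|\alpha|\le s}\int_{Q(t,h)}\|D^\alpha f\|_2^2,\qquad \|f\|_{(h)}:=\|f\|_\infty+[f]_h .
$$
Then
\begin{equation}\label{scale}
[f]_h\le(h/H)^{s-n/2}[f]_H\quad\mbox{for } h\le H .
\end{equation}
The following lemma uses the classical exponential weight method. It plays the role of the decay estimates for Lagrange functions in \cite{HNW}.

\begin{lemma}\label{local}
If $h_i\le h\le\frac12$ for all $i$, then $\|f-P_\Omega f\|_{(h)}\le C[f]_h$ for all $f\in\cH_\bK$, where $C$ depends only on $K$ and $\bA$.
\end{lemma}
\begin{proof}
We need a basic form of the zeros lemma (cf.\ \cite{NWW}): there are $\delta,C>0$ such that
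$$
\|u\|_{H^s}^2\le C\sum_{|\alpha|=s}\|D^\alpha u\|_{L^2}^2
$$
for every $u\in H^s([-1,1]^n)$ whose zeros are $\delta$-dense. Otherwise there would be functions of unit norm with ever denser zeros and with top-order derivatives tending to zero. By Rellich's theorem, a subsequence would converge in $H^s$, hence uniformly. The limit would have unit norm and vanish everywhere.

Let $g:=f-P_\Omega f$. For $t\in\bR^n$ and $0<\gamma\le1$, define
$$
W(x):=\sum_{k\in\mathbb Z^n}\exp\Big(-\gamma\sqrt{1+\|x-t+k\|_2^2/h^2}\Big),\qquad
N(g)^2:=\sum_{|\alpha|\le s}\omega_\alpha\int_XW|D^\alpha g|^2 .
$$
For $1\le|\alpha|\le s$ we have $|D^\alpha W|\le C\gamma h^{-|\alpha|}W$. Each $g_i$ vanishes on $\bx_i$, so the rescaled zeros lemma applies to it on every cube $Q(x,C_0h)$, for a fixed large $C_0$. On that cube $W$ is comparable to $W(x)$. Multiplying by $W(x)$ and integrating over $x\in X$ gives
\begin{equation}\label{zeros}
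\sum_{|\alpha|\le s}h^{2|\alpha|-2s}\int_XW|D^\alpha g|^2\le CN(g)^2,
\end{equation}
with $C$ independent of $\gamma$, $t$ and $h$.

By the Leibniz rule and (\ref{zeros}), $D^\alpha(Wg)=W(D^\alpha g+E_\alpha)$ with
$$
\sum_{|\alpha|\le s}\omega_\alpha\int_XW|E_\alpha|^2\le C\gamma^2N(g)^2 .
$$
Fix $\gamma$ so that $C\gamma^2\le\frac14$. Since $(Wg)(\Omega)=0$, the function $Wg$ is orthogonal to $P_\Omega f$. Hence
$$
\tfrac12N(g)^2\le(g,Wg)_{\cH_\bK}=(f,Wg)_{\cH_\bK}\le\tfrac32N(f)N(g).
$$
Tiling $\bR^n$ by cubes of side $2h$ now gives $N(g)^2\le9N(f)^2\le Ch^{n-2s}[f]_h^2$. On $Q(t,h)$ the weight is bounded below by a positive constant. As $t$ is arbitrary, $[g]_h\le C[f]_h$. Finally, the rescaled Sobolev embedding and (\ref{zeros}) yield
$$
|g(t)|^2\le C\sum_{|\alpha|\le s}h^{2|\alpha|-n}\int_{Q(t,h)}|D^\alpha g|^2\le Ch^{2s-n}N(g)^2\le C[f]_h^2 .\qedhere
$$
\end{proof}

The union of the sets $\bx_i$ need not be quasi-uniform, and the ratios $h_i/h_j$ are unrestricted. We handle this by eliminating the densely sampled tasks first. Such an elimination is exact for nested designs, as in multi-fidelity modeling \cite{KO}. Here it gives an approximate inverse.

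\begin{theorem}
Let $K$ be a Sobolev kernel as above. There is $\beta=\beta(K,\bA,\varrho)$ such that $\Lambda_\Omega\le\beta$, and hence (\ref{relaxed}) holds, whenever each $\bx_i$ is $\varrho$-quasi-uniform.
\end{theorem}
\begin{proof}
There are finitely many orderings of the tasks, so we may assume $h_1\le\dots\le h_d$. We prove by induction on $d$, for all coupling matrices, that
\begin{equation}\label{ind}
\|f\|_{(h_1)}\le C\|f(\Omega)\|_\infty\quad\mbox{for all }f\in\cS^\Omega .
\end{equation}
Constants $C$ depend only on $K$, $\bA$ and $\varrho$. The theorem then follows from (\ref{dual}) and Lemma \ref{equiv}.

{\it Step 1: comparable densities.} Suppose $h_d\le Rh_1$ and $\|f(\Omega)\|_\infty\le1$. In each component, use disjoint smooth bumps of radius $h_1/(3\varrho)$ to obtain $\tilde f$ with $\tilde f(\Omega)=f(\Omega)$ and $\|D^\alpha\tilde f\|_\infty\le Ch_1^{-|\alpha|}$ for $|\alpha|\le s$. Then $\|\tilde f\|_{(h_d)}\le CR^s$. Since $f=P_\Omega\tilde f$, Lemma \ref{local} gives $\|f\|_{(h_d)}\le CR^s$. By (\ref{scale}), inequality (\ref{ind}) holds with constant $CR^s$. This covers $d=1$.

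{\it Step 2: a gap in the densities.} We claim that for each $R\ge1$ there is $M(R)\ge1$ such that (\ref{ind}) holds with constant $CR^s$ whenever, for some $k<d$,
$$
h_k\le Rh_1\quad\mbox{and}\quad h_{k+1}\ge M(R)h_k .
$$
Split the tasks into $F:=\bN_k$ and $G:=\bN_d\setminus F$, with designs $\Omega_F$ and $\Omega_G$. Put
$$
\bB:=\bA_{GF}\bA_{FF}^{-1},\qquad \bA':=\bA_{GG}-\bB\bA_{FG}.
$$
The Schur complement $\bA'$ is positive definite. Let $\cS_F$ be the interpolation space of $K\bA_{FF}$ on $\Omega_F$, with interpolation operator $P_F$. Let $\cS_G$ be that of $K\bA'$ on $\Omega_G$. For $\varphi\in\cS_F$ and $\psi\in\cS_G$, the space $\cS^\Omega$ contains
$$
(\varphi,\bB\varphi)\quad\mbox{and}\quad(\chi,\bB\chi+\psi),\qquad\mbox{where }\chi:=\bA_{FG}(\bA')^{-1}\psi .
$$

Given labels $y$ with $\|y\|_\infty\le1$, let $\varphi$ interpolate $y$ on $\Omega_F$, and let $\psi$ interpolate $y-\bB\varphi$ on $\Omega_G$. Set $g:=\chi-P_F\chi$ and
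$$
Jy:=\big(\varphi+g,\ \bB(\varphi+g)+\psi\big)\in\cS^\Omega .
$$
The map $J$ is linear. The function $Jy$ has the labels $y$ on $\Omega_F$ and $y+\bB g$ on $\Omega_G$. Step 1 gives $\|\varphi\|_{(h_k)}\le CR^s$, and the induction hypothesis then gives $\|\psi\|_{(h_{k+1})}\le CR^s$. By Lemma \ref{local} and (\ref{scale}),
$$
\|g\|_{(h_k)}\le C[\psi]_{h_k}\le CR^sM(R)^{n/2-s}.
$$
Choose $M(R)$ so large that $\|\bB g\|_\infty\le\frac12$. Then
$$
\|(Jy)(\Omega)-y\|_\infty\le\tfrac12,\qquad \|Jy\|_{(h_1)}\le CR^s .
$$
Applying $J$ to the successive residuals and summing the geometric series produces the exact interpolant and proves the claim.

{\it Step 3: all densities.} Put $R_1:=1$ and $R_{k+1}:=R_kM(R_k)$. If $h_k\le R_kh_1$ for all $k$, use Step 1 with $R=R_d$. Otherwise, take the least $k$ with $h_{k+1}>R_{k+1}h_1$. Then $h_k\le R_kh_1$ and $h_{k+1}>M(R_k)h_k$, so Step 2 applies. In both cases (\ref{ind}) holds with constant $CR_d^s$, which does not depend on the design.
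\end{proof}

\end{document}
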